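# On Warm-Starting Sinkhorn from Diffuse Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch optimal transport pairs noise with data by running the Sinkhorn algorithm on one batch after another. To save work, the dual potentials of a batch can be extended to the points of the next one. *In theory*, this warm start has no obvious reason to succeed: it reuses $2n$ parameters fitted to $2n$ points, and existing guarantees go through the population solution, under assumptions on the cost. *In practice*, it is used in thousands of dimensions and with little regularization. We show that its accuracy can be read off the doubly stochastic matrix that has just been computed. Let $S$ be the average Euclidean norm of the rows and columns of that matrix. For every cost, every pair of distributions and every regularization, the marginal error of the warm start on the next batch is of order $S$, up to powers of $\log(1/S)$ and an additive $n^{-1/2}$ in the lower bound. All constants are universal. Sinkhorn potentials therefore carry over to a new batch if and only if their coupling is diffuse. The renormalized entropy of the coupling bounds the error from below, but does not determine it.

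## 1 Introduction

Flow matching fits a velocity field to segments joining noise to data [Lipman et al., 2023]. The learned flow tends to be straighter when the endpoints are paired by optimal transport (OT) on mini-batches [Pooladian et al., 2023; Tong et al., 2024]. Zhang et al. [2025] scale this pairing to millions of points with the Sinkhorn algorithm, and two of their tools motivate this paper. One is a diagnostic, the *renormalized entropy*, which places a coupling between a permutation and the independent coupling. The other is a *warm start*, which initializes each batch with the extended potentials of the previous one. The two are presented as unrelated.

**Statistical guarantees for entropic OT.** Extending potentials to new points is standard [Pooladian and Niles-Weed, 2021], and Thornton and Cuturi [2023] use it to initialize Sinkhorn from a subsample. The usual justification is that empirical solutions converge to the population solution. Rigollet and Stromme [2025] prove dimension-free rates, with constants exponential in the inverse regularization $1/\varepsilon$. For bounded Lipschitz costs, Stromme [2023] replaces these constants by covering numbers. González-Sanz et al. [2026] and Belomestny [2026] give further bounds on potentials, and Leung et al. [2026] find minimax rates for costs and coupling densities. All of these are a priori bounds over a class of problems. They do not say whether the potentials in hand will work on the next batch.

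**Prices learned from samples.** Potentials can be viewed as prices, and it is known that prices fitted to a sample of buyers approximately clear a fresh sample when each good is in large supply [Devanur and Hayes, 2009; Hsu et al., 2016]. Dinitz et al. [2021] learn matching duals from many instances on a fixed vertex set. Here there is one instance, with $n$ buyers and $n$ goods in unit supply, and both sides are redrawn. Counting parameters gives nothing in this regime.

**Does the sharpness of a coupling tell whether its potentials can be reused?** It does, provided sharpness is measured with Euclidean norms. Our contributions are:

- We bound the error of the warm start by the sharpness $S$ of the previous coupling, up to logarithms of $1/S$. The cost is any real-valued measurable function. The bound is uniform over all potentials, so it also covers early stopping.
- We prove a matching lower bound for every instance. To our knowledge, neither direction was known without assumptions on the cost.
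- We show that a renormalized entropy $\mathcal E$ forces an error of at least about $n^{-\mathcal E/2}$, and that couplings with the same $\mathcal E$ can have very different $S$.

## 2 Background Material on Sinkhorn and Warm Starts

Let $\mu,\nu$ be probability measures on arbitrary spaces, $c$ a real-valued measurable cost, $\varepsilon>0$ and $k:=e^{-c/\varepsilon}$. A *batch* consists of independent samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$, with $n\ge2$.

A *line* of a matrix is a row or a column. We write $\|A\|_1$ for the sum of the absolute entries of $A$. The matrices $\mathrm{rn}(A)$ and $\mathrm{cn}(A)$ are obtained by dividing each row, respectively each column, by its sum. The letter $C$ denotes universal constants that may change from line to line.

**Entropic OT.** Scalings $u,v\in(0,\infty)^n$, which are the exponentiated dual potentials, define the matrix
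$$P_{ij}=u_i\,k(x_i,y_j)\,v_j .$$
Exactly one matrix of this form is doubly stochastic [Sinkhorn, 1964], and we call it the *Sinkhorn matrix*. Divided by $n$, it is the entropic OT coupling [Cuturi, 2013]. The algorithm computes it by alternating $\mathrm{rn}$ and $\mathrm{cn}$. Its renormalized entropy is
$$\mathcal E=-\frac1{n\log n}\sum_{ij}P_{ij}\log P_{ij}\in[0,1].$$

**Warm start.** Given an independent second batch $(x_i'),(y_j')$, set
$$u_i'=\frac1{\sum_j k(x_i',y_j)v_j},\qquad v_j'=\frac1{\sum_i u_ik(x_i,y_j')},\qquad P'_{ij}=u_i'\,k(x_i',y_j')\,v_j' .\tag{1}$$
This is the initialization of Zhang et al. [2025], written multiplicatively.

**Marginal error.** With an unbounded cost, a single new point can give $P'$ an arbitrarily large line sum, which one normalization removes. We therefore truncate the raw error of each line at 1, and add the untruncated errors left after either normalization. With $\delta(t):=\min(1,|t-1|)$, define for a positive $n\times n$ matrix
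$$\mathrm{err}(A):=\frac1n\Big(\sum_{\text{lines }a}\delta(\|a\|_1)+\|\mathrm{rn}(A)^\top\mathbf 1-\mathbf 1\|_1+\|\mathrm{cn}(A)\mathbf 1-\mathbf 1\|_1\Big)\in[0,6].$$

Bounds on $\mathrm{err}$ in either direction transfer to the usual $\ell_1$ criterion. Indeed, a normalization moves a matrix, in $\|\cdot\|_1$, by exactly the error it corrects. Hence, if $\mathrm{err}(A)\le\tau$, Sinkhorn started at $A$ meets the tolerance $\tau$ after at most one iteration. Conversely, $\frac1n(\|A\mathbf 1-\mathbf 1\|_1+\|A^\top\mathbf 1-\mathbf 1\|_1)\ge\mathrm{err}(A)/3$.

## 3 Reading the Warm-Start Error off the Coupling

**A Euclidean Measure of Sharpness.** Define
$$S(A):=\frac1{2n}\sum_{\text{lines }a}\min(1,\|a\|_2).$$
For a doubly stochastic matrix the truncation is inactive, and $S$ ranges from $n^{-1/2}$ (independent coupling) to $1$ (permutation). Computing it takes one pass over the matrix.

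We also set
$$\ell(t):=\log(e^7+1/t),\qquad \Phi(t):=t\,\ell(t)^7.$$
For $0\le p\le7$, the function $t\,\ell(t)^p$ is concave and increasing, because $\log^p(e^7+x)$ is positive and concave in $x\geq 0$.

**Theorem 1.** *Let $P$ be the Sinkhorn matrix of the first batch, $S=S(P)$, and $\bar e:=\mathbb E[\mathrm{err}(P')\mid\text{first batch}]$. For all $\mu,\nu,c,\varepsilon$ and $n$, with probability at least $1-2n^{-2}$,*
$$\frac{S}{C\,\ell(S)^7}-\frac1{\sqrt n}\;\le\;\bar e\;\le\;C\,S\,\ell(S)^7 .$$

The upper bound has a direct meaning for flow matching. Suppose one keeps the potentials of the first batch, skips Sinkhorn on all later batches, and draws the partner of each noise vector from its row of $\mathrm{rn}(P')$. The noise marginal is then exact, and the data marginal is within total variation $\bar e/2$ of $\nu$.

**Inexact Potentials.** Both bounds come from a statement that holds for all scalings at once. Let $D(A):=\mathrm{err}(A)+S(A)$.

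**Theorem 2.** *With probability at least $1-n^{-3}$ over the two batches, every $u,v\in(0,\infty)^n$ satisfies*
$$D(P')\le C\,\Phi(D(P)).$$

We defer the proof to the Appendix. It rests on two forms of compression. First, when the rows are diffuse, the column constraints determine almost all of $v$, up to a constant factor, from about $nS$ rows. This forces the matrix to remain diffuse on new rows. Second, when the columns are diffuse, marginal errors can be tested on sparse sets of columns, and chaining shows that they are nearly the same on old and new rows.

**From the Upper Bound to the Lower Bound.** Since Theorem 2 is uniform, we can also apply it backwards. Let $P''$ be the matrix on the *first* batch obtained by applying (1) to the scalings $u',v'$, with the batches exchanged.

**Lemma 3.** *If $P$ is doubly stochastic, then $S(P)\le8D(P'')$.*

*Proof.* Let $\alpha_i=\sum_ju_ik(x_i,y_j')v_j'$ and $\beta_j=\sum_iu_i'k(x_i',y_j)v_j$. By (1),
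$$\sum_i\alpha_i=\sum_j\beta_j=n,\qquad P''_{ij}=\frac{P_{ij}}{\alpha_i\beta_j}.$$
Set $h(a,b)=a+b+\min(4,1/(ab))-3$. Since $a+b+1/(ab)\ge a+2/\sqrt a$, and symmetrically in $b$, we have $h\ge0$ everywhere and $h\ge0.4$ when $\max(a,b)>2$. Writing $r_i''$ for the row sums of $P''$,
$$\sum_{ij}P_{ij}h(\alpha_i,\beta_j)\le\sum_i\big(\min(4,r_i'')-1\big)\le3n\,\mathrm{err}(P'').$$
The entries of $P$ with $\max(\alpha_i,\beta_j)>2$ therefore have total mass at most $7.5\,n\,\mathrm{err}(P'')$. All other entries satisfy $P_{ij}\le4P''_{ij}$. Hence $S(P)\le4S(P'')+7.5\,\mathrm{err}(P'')$. ∎

Next, a sum of i.i.d. terms can stay close to 1 only if its terms are small.

**Lemma 4.** *If $\xi\in[0,\infty)^n$ has i.i.d. coordinates, then*
$$\mathbb E\min(1,\|\xi\|_2)\le C\,\mathbb E\,\delta(\|\xi\|_1)+4/\sqrt n .$$

*Proof.* Let $\eta=\mathbb E\,\delta(\|\xi\|_1)$. We may assume $\eta\le1/2$. Let $\xi'$ be an independent copy of $\xi$, so that $\xi-\xi'$ has independent symmetric coordinates. By the Paley–Zygmund inequality, a sum $\sum_j\pm a_j$ with random signs is at least $\|a\|_2/2$ in absolute value with probability at least $3/16$. Thus
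$$\tfrac3{32}\,\mathbb E\min(1,\|\xi-\xi'\|_2)\le\mathbb E\min\big(1,\big|\|\xi\|_1-\|\xi'\|_1\big|\big)\le2\eta .$$

With probability at least $1/2$ we have $\|\xi'\|_1\le2$, and then at least half of the coordinates of $\xi'$ are at most $4/n$. So $\mathbb P(\xi_j'\le4/n)\ge1/4$.

Let $V=\sum_j(\xi_j-4/n)_+^2$, and let $V'$ be the same sum restricted to $\{j:\xi_j'\le4/n\}$. Given $\xi$, the variable $V'$ lies in $[0,V]$ and has mean at least $V/4$, so $V'\ge V/8$ with probability at least $1/8$. Since $V'\le\|\xi-\xi'\|_2^2$, we obtain $\mathbb E\min(1,\sqrt V)\le C\eta$. Finally, $\|\xi\|_2\le\sqrt V+4/\sqrt n$. ∎

*Proof of Theorem 1.* Let $\Omega$ be the event that Theorem 2 holds for both orders of the batches. By Markov's inequality, $\mathbb P(\Omega^c\mid\text{first batch})\le1/n$ with probability at least $1-2n^{-2}$. Fix such a first batch. Since $D(P)=S\ge n^{-1/2}$, the bound $\bar e\le C\Phi(S)+6/n$ proves the right inequality.

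On $\Omega$, Lemma 3 gives $S\le C\Phi(D(P'))$. Taking expectations and using concavity, $S\le C\Phi(\mathbb E D(P'))$.

Given $x_i'$, the entries of row $i$ of $P'$ are i.i.d., and the same holds for column $j$ given $y_j'$. Lemma 4 therefore yields $\mathbb ED(P')\le Ct$, where $t:=\bar e+n^{-1/2}\le7$. Hence $S\le Ct\,\ell(t)^7$. In particular $S\le C\sqrt t$, so that $\ell(t)\le C\ell(S)$. The left inequality follows. ∎

**Sharpness and Renormalized Entropy.** Let $\kappa=\frac1n\sum_{ij}P_{ij}^2$. This is the probability that two partners drawn independently for the same random source point coincide.

**Corollary 5.** *Along any sequence of problems with $n\to\infty$, $\mathrm{err}(P')\to0$ in probability if and only if $\kappa\to0$ in probability. Moreover, on the event of Theorem 1,*
$$\bar e\ge\frac{n^{-\mathcal E/2}}{C(1+\mathcal E\log n)^7}-\frac1{\sqrt n}.$$

*Proof.* The first claim follows from Theorem 1, since $\kappa\le S\le\sqrt\kappa$ and $\mathrm{err}$ is bounded. A probability vector $p$ with entropy $H(p)$ satisfies $\|p\|_2\ge e^{-H(p)/2}$. Averaging over lines with Jensen's inequality gives $S\ge n^{-\mathcal E/2}$, which proves the second claim. ∎

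The inequality $S\ge n^{-\mathcal E/2}$ cannot be reversed. Fix $\theta\in(0,1)$. A block-diagonal matrix with constant blocks of size $n^{1-\theta}$ has $\mathcal E=1-\theta$ and $S\to0$. A matrix made of an identity block of size $\theta n$ and one constant block has $\mathcal E\to1-\theta$ and $S\ge\theta$.

## 4 Examples

Theorem 1 turns any a priori bound on $S$ into a guarantee. The next lemma follows the covering argument of Stromme [2023].

**Lemma 6.** *Suppose the columns split into $N$ groups such that $|c(x_i,y_j)-c(x_i,y_l)|\le\Lambda\varepsilon$ for all $i$ and all $j,l$ in the same group. Then the Sinkhorn matrix satisfies $S\le e^\Lambda\sqrt{N/n}$.*

*Proof.* Within a group $G$, the column constraints give $v_j\le e^\Lambda v_l$, so $P_{ij}\le e^{2\Lambda}P_{il}$. Summing over $l\in G$ gives $P_{ij}\le e^{2\Lambda}/|G|$. Each group thus contributes at most $e^{2\Lambda}$ to $n\kappa$. ∎

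**Gaussian Noise and Dot-Product Cost.** Take $\mu=\mathcal N(0,I_d)$ and $c(x,y)=-\langle x,y\rangle$. Suppose the support of $\nu$ is covered by $N$ sets of diameter at most $h$. By a union bound, with probability at least $1-1/n$,
$$|\langle x_i,y_j-y_l\rangle|\le\sqrt{8\log n}\,\|y_j-y_l\|\quad\text{for all }i,j,l,$$
and therefore
$$S\le\sqrt{N/n}\,\exp\big(h\sqrt{8\log n}/\varepsilon\big).$$
If the data have covering numbers $O(h^{-r})$ and $\varepsilon\le1$, the warm-start error is $O(\varepsilon^{-r/2}n^{-1/2})$ up to powers of $\log n$, whatever the ambient dimension.

**Warm versus Cold Starts.** In the same setting, let $d=1$ and let $\nu$ give mass $3/4$ to $+1$ and $1/4$ to $-1$. Then $S\le\sqrt{2/n}$ for every $\varepsilon$. For large $n$, one warm-started iteration thus meets any fixed tolerance with high probability, uniformly in $\varepsilon$.

Now start from $v=\mathbf 1$. Let $p$ be the fraction of targets equal to $+1$, and $t$ the log-ratio of the total weights that $v$ gives to $+1$ and $-1$. After a row normalization, the fraction of mass sent to $+1$ is
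$$m(t)=\frac1n\sum_i\mathrm{sigmoid}(2x_i/\varepsilon+t).$$
Initially $t=\mathrm{logit}\,p$, and each iteration adds $\mathrm{logit}\,p-\mathrm{logit}\,m(t)$.

The means of $m(0)$ and $m(1/(2\varepsilon))$ are $1/2$ and at most $0.6$. So, with high probability, $p\in[0.74,0.76]$ and $m\in[0.49,0.61]$ on $[0,1/(2\varepsilon)]$. On this interval each step lies in $(0,1.2)$, and the error stays above $1/4$ for $\Omega(1/\varepsilon)$ iterations as $\varepsilon\to0$.

**Reuse without Population Convergence.** Let $\mu=\nu$ be uniform on the canonical basis of $\mathbb R^d$, with the dot-product cost and $e^{1/\varepsilon}=d+1$. The population plan puts more than half of its mass on $\{x=y\}$. Yet, with probability at least $1-4n^2/d$, no source point of either batch equals a target point. Then $P$ and $P'$ are constant, $\mathrm{err}(P')=0$, and no sampled pair has $x=y$. A warm start can therefore be exact while the batch coupling is far from the population plan.

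### Conclusion

The potentials of a Sinkhorn coupling carry over to the next batch to the extent that its rows and columns have small Euclidean norm. Up to logarithms and the $n^{-1/2}$ term, the cost, the dimension and the regularization matter only through this observable number. This exposes a trade-off for flow matching. At $n=2^{21}$, the value $\mathcal E=0.1$ recommended by Zhang et al. [2025] forces $S>0.48$, so the couplings they recommend are not in the regime where the warm start is nearly exact.

**Limitations.** We have not optimized the constants, which are too large for numerical use, and we do not know whether the logarithms are necessary. The lower bound concerns the initialization only. An inaccurate warm start can still save iterations, as Zhang et al. [2025] observe, and our results do not quantify that saving.

## A Appendix

Here we prove Theorem 2. For any matrix, set
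$$\|A\|_\circ:=\sum_{\text{lines }a}\|a\|_2 .$$
This norm is monotone in the absolute values of the entries, and $\|A\|_\circ\le2\|A\|_1$.

For a positive matrix $K$ and a nonzero vector $v\ge0$, write $Q^v:=\mathrm{rn}(K\,\mathrm{diag}\,v)$. A subscript $i$ or $I$ selects a row or a set of rows.

We use the following consequence of the binomial theorem. For $\theta\in(0,1]$,
$$\text{a set of size }A\text{ has at most }\theta^{-b}e^{\theta A}\text{ subsets of size at most }b.\tag{2}$$

### A.1 Counting Assignments

Let $K$ be a positive $N\times m$ matrix. A nonzero weight vector $a\ge0$ *assigns* row $i$ to the smallest index $r$ maximizing $K_{ir}a_r$. The *histogram* of the assignment counts the rows sent to each index. The next fact is classical for power diagrams [Aurenhammer et al., 1998].

**Lemma 7.** *For fixed $K$, an assignment is determined by its histogram.*

*Proof.* Let $a,a'$ induce assignments $\iota,\iota'$ with the same histogram. Then $\prod_ia_{\iota(i)}=\prod_ia_{\iota'(i)}>0$. Multiplying the inequalities
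$$K_{i\iota(i)}a_{\iota(i)}\ge K_{i\iota'(i)}a_{\iota'(i)}$$
gives $\prod_iK_{i\iota(i)}\ge\prod_iK_{i\iota'(i)}$. By symmetry the two products are equal, so every displayed inequality is an equality. The tie-breaking rule gives $\iota\le\iota'$, and symmetrically $\iota'\le\iota$. ∎

We pass from hard to soft assignments by the Gumbel trick and the random separation argument of Dudley [1978].

**Lemma 8.** *For $\eta\in(0,1]$, the family $\{Q^a:a\ge0,\ a\ne0\}$ contains an $\eta N$-net for $\|\cdot\|_1$ of size at most $\exp(Cm\,\ell(\eta))$.*

*Proof.* Let $F$ be a finite subfamily with $|F|\ge2$ and pairwise distances above $\eta N$. It suffices to bound $|F|$.

Form a random row $(K_{ir}/E_r)_r$, where $i$ is uniform and the $E_r$ are independent standard exponentials. Given $i$, the weights $a$ assign this row to $r$ with probability $Q^a_{ir}$. Two members of $F$ therefore assign it differently with probability at least $\|Q^a-Q^{a'}\|_1/(2N)>\eta/2$.

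By a union bound, some collection of $L=\lceil4\eta^{-1}\log|F|\rceil$ such rows distinguishes all members of $F$. Lemma 7 then gives
$$|F|\le\binom{L+m}m\le(e+eL/m)^m .$$
With $x=m^{-1}\log|F|$, this implies $e^x\le e(2+4x/\eta)\le(8e/\eta)e^{x/2}$. Hence $x\le2\log(8e/\eta)$. ∎

### A.2 Compressing Diffuse Scalings

From now on $K$ is a positive $2n\times M$ matrix with $M\le2n$. Let $I$ be a set of $n$ rows. We call $v>0$ *$\sigma$-regular on $I$* if:

- $\|Q^v_I\|_\circ\le\sigma n$;
- all but at most $\sigma n$ column sums of $Q^v_I$ lie in $[1/4,4]$.

**Lemma 9.** *For $\sigma\in[n^{-1/2},1]$, there is a list $\mathcal L$ of at most $\exp(Cn\sigma\ell(\sigma)^2)$ row-stochastic matrices, depending only on $K$ and $\sigma$, with the following property. If $v$ is $\sigma$-regular on some $I$, then there are $\tilde v$ and $R\in\mathcal L$ such that*
$$v/8\le\tilde v\le8v,\qquad\|Q^{\tilde v}-R\|_1\le\sigma n .$$

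*Proof.* Write $Q=Q^v$ as $Q_{ij}=u_iK_{ij}v_j$, and let $c_j=\sum_{i\in I}Q_{ij}$. Call column $j$ *good* if $c_j\in[1/4,4]$.

We estimate $v$ by minima of exponentials, in the manner of Cohen [1997]. Draw independent standard exponentials $(E_i)_{i\in I}$, shared by all columns, and set
$$w_j=\min_{i\in I}\frac{E_i}{u_iK_{ij}}=v_j\min_{i\in I}\frac{E_i}{Q_{ij}} .$$
Then $c_jw_j/v_j$ is a standard exponential. Let $\iota(j)$ be the minimizing row. The map $\iota$ is the assignment for $K^\top$ with weights $u_i/E_i$ on $I$ and zero elsewhere.

*Few rows are used.* Fix $i\in I$ with $\|Q_i\|_2\le1/12$. For good $j$, the variable $\zeta_j=\min_{l\in I\setminus\{i\}}E_l/Q_{lj}$ is exponential with rate $c_j-Q_{ij}\ge1/6$, so $\mathbb E\zeta_j^2\le72$. The family $(\zeta_j)$ is independent of $E_i$. Therefore
$$\mathbb P\big(\iota(j)=i\text{ for some good }j\big)=\mathbb P\Big(E_i\le\max_{j\text{ good}}Q_{ij}\zeta_j\Big)\le\mathbb E\Big(\sum_{j\text{ good}}Q_{ij}^2\zeta_j^2\Big)^{1/2}\le12\|Q_i\|_2 .$$
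The same bound is trivial when $\|Q_i\|_2>1/12$. The remaining columns use at most $\sigma n$ rows. Thus $\mathbb E|\mathrm{range}\,\iota|\le13\sigma n$.

*Averaging.* Repeat the construction independently $T=\lceil6\log(2/\sigma)\rceil$ times. This gives maps $\iota_1,\dots,\iota_T$ and an average $\bar w$ of the vectors $w$. By Chernoff's bound, $c_j\bar w_j/v_j\notin[1/2,2]$ with probability at most $2e^{-T/6}\le\sigma$. So the set $U=\{j:\bar w_j/v_j\notin[1/8,8]\}$ has expected size at most $3\sigma n$. By Markov's inequality, some outcome satisfies
$$\sum_t|\mathrm{range}\,\iota_t|\le39T\sigma n,\qquad|U|\le9\sigma n .$$
Fix this outcome, and set $\tilde v=\bar w$ outside $U$ and $\tilde v=v$ on $U$.

The vector $\tilde v$ is a positive combination of $m\le48T\sigma n$ nonzero vectors $g^1,\dots,g^m\ge0$. These are the coordinate vectors indexed by $U$, together with the nonzero vectors among
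$$\big(\mathbf 1\{j\notin U,\ \iota_t(j)=i\}/K_{ij}\big)_j,\qquad t\le T,\ i\le2n .$$
They depend only on $K$ and the *pattern* $(U,\iota_1,\dots,\iota_T)$.

*Counting patterns.* By Lemma 7, $\iota_t$ is determined by its histogram. The histogram is determined by its support, a subset of $\{1,\dots,2n\}$, and by its set of positive partial sums, a subset of $\{1,\dots,M\}$. Both have size $|\mathrm{range}\,\iota_t|$. A pattern is thus encoded by a subset of size at most $87T\sigma n$ of a set of size at most $6Tn$. By (2) with $\theta=\sigma$, there are at most $\exp(Cn\sigma\ell(\sigma)^2)$ patterns, over all choices of $v$ and $I$.

*Covering one pattern.* Let $q^a$ be the row normalization of the $2n\times m$ matrix $(\langle K_i,g^r\rangle a_r)_{ir}$. If $\tilde v=\sum_ra_rg^r$, then
$$Q^{\tilde v}_i=\sum_rq^a_{ir}\,Q^{g^r}_i .$$
The map $q^a\mapsto Q^{\tilde v}$ therefore does not increase $\|\cdot\|_1$ distances. Lemma 8 with $\eta=\sigma/2$ gives a $\sigma n$-net of these matrices, of size $\exp(Cn\sigma\ell(\sigma)^2)$. Let $\mathcal L$ be the union of these nets over all patterns. ∎

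### A.3 Chaining over Sparse Sets of Columns

In a *random split*, $I$ contains one of the rows $i$ and $n+i$ for each $i\le n$, chosen by independent fair coins. Its complement is $I'$.

**Lemma 10.** *Fix $K$, $\rho\in[n^{-1/2},1]$ and a 1-Lipschitz function $G$. Let $\mathcal Z$ be the set of vectors $Q^vs$ with $v>0$, $\|Q^v\|_\circ\le\rho n$ and $s\in\{\pm1\}^M$. With probability at least $1-n^{-8}$ over a random split,*
$$\sup_{z\in\mathcal Z}\Big|\sum_{i\in I}G(z_i)-\sum_{i\in I'}G(z_i)\Big|\le Cn\rho\,\ell(\rho)^{3/2}.$$

*Proof.* Write $\ell=\ell(\rho)$. We first show that, for every integer $m\in[\rho^2n,2n]$, the set $\mathcal Z$ has a Euclidean net in $[-1,1]^{2n}$ of radius $5\rho n/\sqrt m$ and size $\exp(Cm\ell)$.

*Sparsifying.* We use Maurey's sampling argument [Pisier, 1981]. Let $Q=Q^v$ and $z=Qs\in\mathcal Z$. Let $a_j$ be the Euclidean norm of column $j$, and $A=\sum_ja_j\le\rho n$. Draw $m$ independent columns with probabilities $a_j/A$, and let $\xi_j$ be $A/(ma_j)$ times the number of draws of $j$.

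With products of vectors taken entrywise, $Q(\xi s)$ is an average of $m$ i.i.d. vectors of norm $A$ and mean $z$. Likewise, $Q\xi$ is such an average with mean $\mathbf 1$. The vector $\tilde z=Q^{\xi v}s$ lies in $[-1,1]^{2n}$ and satisfies $\tilde z_i\,(Q\xi)_i=(Q(\xi s))_i$. Hence
$$\mathbb E\|\tilde z-z\|_2\le\mathbb E\|Q\xi-\mathbf 1\|_2+\mathbb E\|Q(\xi s)-z\|_2\le2\rho n/\sqrt m .$$

It remains to cover the vectors $\tilde z$, which involve at most $m$ columns. By (2) with $\theta=\rho^2$, there are at most $\exp(Cm\ell)$ choices of these columns and their signs. For each choice, Lemma 8 with $\eta=\rho^2$ gives $\exp(Cm\ell)$ vectors that approximate $\tilde z$ within $2n\rho^2$ in $\ell_1$. The squared Euclidean error is then at most $4n\rho^2\le8\rho^2n^2/m$. This proves the claim.

*Chaining.* Let $m_h=2^h\lceil\rho^2n\rceil$, and let $H\le C\ell$ be the first index with $m_H\ge n$. Let $z^h$ be a point nearest to $z$ in the net for $m_h$, and set $z^{-1}=0$. For $0\le h\le H$,
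$$\|z^h-z^{h-1}\|_2\le13\rho n/\sqrt{m_h},$$
where the case $h=0$ uses $\|z^0\|_2\le\sqrt{2n}$. The pair $(z^h,z^{h-1})$ takes at most $\exp(Cm_h\ell)$ values.

Write $\Delta(z)$ for the difference of sums in the statement, so that $\Delta(0)=0$. By Hoeffding's inequality,
$$\mathbb P\big(|\Delta(z)-\Delta(z')|>2t\|z-z'\|_2\big)\le2e^{-t^2}.$$
At level $h$, take $t^2$ to be a large constant times $m_h\ell$. Note that $m_0\ell\ge n\rho^2\ell(\rho)\ge\ell(n^{-1/2})\ge\frac12\log n$. A union bound then shows that, with probability at least $1-n^{-8}$, all increments satisfy
$$|\Delta(z^h)-\Delta(z^{h-1})|\le C\rho n\sqrt\ell .$$
Finally, $|\Delta(z)-\Delta(z^H)|\le\sqrt{2n}\,\|z-z^H\|_2\le C\rho n$. Summing over the $H+1$ levels finishes the proof. ∎

### A.4 Redrawing One Side of the Batch

**Proposition 11.** *Let $K$ have i.i.d. rows, and let $I$ and $I'$ be its first and last $n$ rows. With probability at least $1-n^{-5}$, the following holds for all $\sigma\ge n^{-1/2}$, all $v$ that are $\sigma$-regular on $I$, and all $s\in\{\pm1\}^M$. With $Q=Q^v$,*
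$$\|Q\|_\circ+\|Q_I^\top\mathbf 1-Q_{I'}^\top\mathbf 1\|_1+\big|\|Q_Is\|_1-\|Q_{I'}s\|_1\big|\le Cn\sigma\,\ell(\sigma)^{7/2}.$$

*Proof.* By exchangeability, we may fix $K$ and let $(I,I')$ be a random split. The left side is at most $7n$, so it suffices to treat the at most $\log_2n$ dyadic values of $\sigma$ in $[n^{-1/2},1]$. Fix one of them.

For $R$ in the list of Lemma 9, define (with $0/0=0$)
$$\omega_i=\|R_i\|_2+\sum_j\frac{R_{ij}^2}{\|R_{\cdot j}\|_2}\in[0,2].$$
Then $\sum_i\omega_i=\|R\|_\circ$ and $\sum_{i\in I}\omega_i\le\|R_I\|_\circ$. Since $e^{-x}\le1-0.4x$ on $[0,2]$,
$$\mathbb E\,e^{-\|R_I\|_\circ}\le\prod_{i\le n}\big(1-0.2(\omega_i+\omega_{n+i})\big)\le e^{-\|R\|_\circ/5}.$$
By Markov's inequality and a union bound, with probability at least $1-n^{-8}$, every $R\in\mathcal L$ satisfies
$$\|R\|_\circ\le5\|R_I\|_\circ+Cn\sigma\ell(\sigma)^2 .$$

Let $v$ be $\sigma$-regular on $I$, and take $\tilde v$ and $R$ from Lemma 9. The entries of $Q$ and $Q^{\tilde v}$ agree within a factor 64. Hence $\|R_I\|_\circ\le66\sigma n$, and
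$$\|Q\|_\circ\le64(\|R\|_\circ+2\sigma n)\le\rho n,\qquad\rho:=C\sigma\ell(\sigma)^2 .$$

If $\rho>1$, the claim is trivial. Otherwise, apply Lemma 10 twice. With $G(t)=t$, the supremum over $s$ bounds the second term of the statement. With $G(t)=|t|$, we bound the third. The total failure probability is at most $3n^{-8}\log_2n\le n^{-5}$. ∎

### A.5 Proof of Theorem 2

Index the old and new source points by $I$ and $I'$, and the old and new target points by $J$ and $J'$. Let $W$ be the $2n\times2n$ kernel matrix on all these points, scaled by $(u,u')$ and $(v,v')$. Its diagonal blocks are $P$ and $P'$. By (1), the block $B:=W_{I,J'}$ has unit column sums, and $W_{I',J}$ has unit row sums.

Let $\sigma=D(P)$. A line with sum $r$ contributes at least $\delta(r)+\frac12\min(1,r/\sqrt n)\ge\frac1{2\sqrt n}$ to $nD(P)$. Hence $\sigma\ge n^{-1/2}$.

Call a line of $P$ *bad* if its sum is outside $[1/2,2]$. There are at most $2\sigma n$ bad lines, and $\mathrm{rn}(P)$ has mass at most $3\sigma n$ on them. Elsewhere $\mathrm{rn}(P)\le2P$, and every other line $a$ of $P$ satisfies $\|a\|_2\le2\min(1,\|a\|_2)$. The same reasoning applies to $\mathrm{cn}(P)$, so
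$$\|\mathrm{rn}(P)\|_\circ\le14\sigma n,\qquad\|\mathrm{cn}(P)\|_\circ\le14\sigma n.\tag{3}$$

**New targets.** Condition on the old source points. The $2n\times n$ matrix whose rows are $(k(x_i,y))_{i\in I}$, one for each old or new target $y$, has i.i.d. rows. With weights $u$, its row normalization is the transpose of $[\mathrm{cn}(P),B]$. By (3) and $\|\mathrm{cn}(P)\mathbf 1-\mathbf 1\|_1\le\sigma n$, the vector $u$ is $14\sigma$-regular on $J$. Proposition 11 gives
$$\|B\|_\circ+\|B\mathbf 1-\mathbf 1\|_1\le\sigma_1n,\qquad\sigma_1:=C\sigma\ell(\sigma)^{7/2}.\tag{4}$$

**New sources.** Let $Q=\mathrm{rn}(W)$ and $Z=\frac12[\mathrm{rn}(P),B]$. If row $i\in I$ has sum $r$ in $P$ and sum $b$ in $B$, then
$$\|Q_i-Z_i\|_1\le\frac{|r-b|}{r+b}+\frac{|b-1|}2\le2\delta(r)+3|b-1|.$$
For the last step, distinguish whether $|r-1|\ge1/2$. Summing over rows gives $\|Q_I-Z\|_1\le C\sigma_1n$.

Let $s$ equal $-1$ on $J$ and $+1$ on $J'$, so that $Zs=\frac12(B\mathbf 1-\mathbf 1)$. By (3), (4) and the definition of $\mathrm{err}(P)$, the three quantities
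$$\|Q_I\|_\circ,\qquad\|Q_I^\top\mathbf 1-\tfrac12\mathbf 1\|_1,\qquad\|Q_Is\|_1\tag{5}$$
are at most $C\sigma_1n$. In particular, $(v,v')$ is $C\sigma_1$-regular on $I$.

Conditionally on all target points, the full kernel matrix has i.i.d. rows. By Proposition 11, the quantities (5) with $I'$ in place of $I$ are at most $\sigma_2n$, where $\sigma_2:=C\Phi(\sigma)$.

**The new block.** Let $r_i'$ be the sum of row $i\in I'$ in $P'$. The same row of $W$ sums to 1 on $J$, so
$$\|\mathrm{rn}(P')_i-2Q_{i,J'}\|_1=|(Qs)_i|=\frac{|r_i'-1|}{r_i'+1}\ge\frac{\delta(r_i')}3 .$$
It follows that
$$\sum_i\delta(r_i')\le3\sigma_2n,\qquad\|\mathrm{rn}(P')^\top\mathbf 1-\mathbf 1\|_1\le3\sigma_2n,\qquad\|\mathrm{rn}(P')\|_\circ\le4\sigma_2n .$$
Moreover, $\min(1,\|P_i'\|_2)\le\|\mathrm{rn}(P')_i\|_2+\delta(r_i')$. The terms of $D(P')$ that involve rows or $\mathrm{rn}(P')$ therefore total at most $C\sigma_2$. Exchanging the roles of sources and targets bounds the remaining terms.

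We have used Proposition 11 four times, on events that do not depend on $u$ and $v$. They hold together with probability at least $1-4n^{-5}\ge1-n^{-3}$. ∎
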